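# Random Selection Attains the Optimal Trade-off Between Running Time and Certified Radius for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard certified defenses against data poisoning train base classifiers on random subsets of the training set. Can a different defense tolerate much more poison in the same running time? We answer this question for linear classifiers. Consider $n$ training samples in $\mathbb R^d$ and a test point whose label is so clear that every linear classifier that gets it wrong also misclassifies a constant fraction of the clean samples. Random selection with $2^{O(\tau)}$ base classifiers protects this prediction against $\tau n/d$ poisoned samples. We prove that this trade-off is optimal under the Exponential Time Hypothesis: for $\tau=d^c$ with any $0<c<1$, and any $\varepsilon>0$, no defense achieves the same protection in time $2^{\tau^{1-\varepsilon}}$. The defense may be an arbitrary algorithm. The proof is a reduction from 3SAT to sparse solutions of linear equations that is almost lossless in both the sparsity and the dimension. It also gives tight time lower bounds for properly learning noisy halfspaces and for approximate syndrome decoding.

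## 1 Introduction

An attacker who controls a few training samples can change the prediction of a classifier on a chosen test point. Certified defenses prove that this cannot happen below a stated number of poisoned samples, called the certified radius. The most general ones aggregate classifiers trained on small subsets of the data [1, 2, 3]. Chen et al. [1] gave a common certificate for a family of such random selection schemes. With subsets of size $n_s$ drawn from $n$ samples, these certificates have order $n/n_s$.

This leaves open whether the scale $n/n_s$ is a limit of random selection or a limit of all defenses. Wang et al. [4] conjectured the latter. Running time has to be part of the answer. A linear classifier can be learned from $O(d)$ samples, yet exhaustive search protects a clear prediction against a constant fraction of poison. Random selection interpolates between the two regimes, because more base classifiers buy a larger radius. To our knowledge, no matching lower bound was known along this curve.

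In this paper we prove that the curve is optimal up to a factor $d^{\varepsilon}$ in the radius, for every $\varepsilon>0$. Our contributions are the following.

- We prove that tolerating a poisoning rate $d^{c-1}$ is impossible in time $2^{d^{c-\varepsilon}}$, for every defense and every $0<c<1$, assuming the Exponential Time Hypothesis (ETH). Random selection does it in time $2^{O(d^c)}$.
- We reduce 3SAT with $N$ clauses to a linear system of any prescribed polynomial dimension $d$. Satisfiable formulas give a solution with $N^{1+\varepsilon}$ nonzero entries. For unsatisfiable formulas, every solution has at least about $d/N^{2\varepsilon}$.
- We deduce tight exponents for proper learning of noisy halfspaces and for approximate syndrome decoding, and a time lower bound for the closest vector problem at polynomial factors.

## 2 Related Works

Jia et al. [2] certified bagging, Levine and Feizi [3] certified partition aggregation, and Chen et al. [1] treated general selection schemes. Their tightness statements concern a fixed aggregation rule. Wang et al. [4] proposed the Lethal Dose Conjecture, that the tolerable poisoning rate is inversely proportional to the clean sample complexity, and verified it on particular tasks. Hanneke et al. [5] and Chornomaz et al. [6] determined statistical rates under targeted poisoning, without computational limits. Balcan et al. [7] certified the points on which all classifiers of low training error agree, which is the kind of prediction studied here. Computing the exact robustness of a linear prediction is NP-hard [8].

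Trying random subsets until one is clean goes back to Prange [9] for decoding, Fischler and Bolles [10] for RANSAC, and Kearns and Li [11] for learning. Hardness of learning halfspaces was proved in [12, 13, 14, 15], at noise rates or approximation factors that are subpolynomial in $d$. In 2026, improving a polynomial factor due to OpenAI, Song [16] proved NP-hardness of the binary nearest codeword problem within a near-linear factor. Hair and Sahai [17] proved the same for minimum distance over every field. These are the closest earlier results. As stated, they exclude polynomial time but do not determine the time needed at a given gap.

Our proof borrows several ideas. Signed combinations of local assignments are the super-assignments of Dinur et al. [18]. Linear lossless expanders [19] were used to sketch sparse vectors by Cheraghchi and Indyk [20]. Routing constraints through a fixed network follows Polishchuk and Spielman [21]. Transporting list entries along paths is the covering argument of agreement testing [22, 23].

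## 3 Preliminaries

### Linear classifier

A training set $D$ is a finite multiset in $\mathbb Q^d\times\{\pm1\}$. A linear classifier is $h(x)=\operatorname{sign}(\langle w,x\rangle+w_0)$, with $\operatorname{sign}(0)=+1$.

### Determined prediction

A pair $(D,x)$ is *$\alpha$-determined with label $y$* if some linear classifier makes no error on $D$, and every linear classifier with $h(x)\ne y$ makes at least $\alpha|D|$ errors on $D$.

### Poisoning model

We use the six models of [1]. The attacker performs at most $\rho$ operations. The allowed operations are insertion ($P^1$), deletion ($P^2$), modification ($P^3$), insertion and modification ($P^4$), deletion and modification ($P^5$), or all three ($P^6$).

### Certified radius

A *defense* is any algorithm that maps a training set and a test point to a label. Fix $\alpha$. The defense *tolerates rate $\eta$* if it outputs $y$ on $(D',x)$ whenever $(D,x)$ is $\alpha$-determined with label $y$ and $D'$ arises from $D$ by at most $\eta|D|$ operations. A randomized defense must do so with probability at least $2/3$.

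For a deterministic defense, this says that every determined prediction is correct and has certified radius at least $\lfloor\eta|D|\rfloor$ in the sense of [1]. The defense need not compute a certificate or use linear classifiers.

### Complexity assumption

By the sparsification lemma [24], ETH implies that 3SAT with $N$ clauses has no algorithm running in time $2^{o(N)}$. Our lower bounds for randomized algorithms use the randomized version of ETH.

## 4 Main Results

We address two problems.

1. How much time does an arbitrary defense need to tolerate a given poisoning rate?
2. Does random selection achieve that time?

Theorem 1 answers the first. All proofs are in the appendix.

**Theorem 1.** *Fix $\alpha\in(0,1/2)$ and $0<\varepsilon<c<1$, and assume ETH. In each poisoning model that allows insertion or modification, no defense with running time $2^{d^{c-\varepsilon}}\cdot\mathrm{poly}(\text{input length})$ tolerates rate $d^{c-1}$ for all large $d$. This holds even if the only modifications are label flips.*

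### The matching algorithm

The upper bound is the classical method of [9, 10, 11]. It draws subsets as in bagging and selects a base classifier by its training error.

**Algorithm 1** (input $D'$ and $x$; parameters $n_s$ and $T$).

1. Draw $T$ subsets of size $n_s$ from $D'$, with replacement.
2. For each separable subset, compute the $(w,w_0)$ of least norm with $y_i(\langle w,x_i\rangle+w_0)\ge1$ on that subset.
3. Return the prediction at $x$ of the base classifier with the fewest errors on $D'$.

**Theorem 2.** *Let $\eta\le\alpha/4$, $n_s=\lceil 8(d+1)/\alpha\rceil$ and $T=\lceil3\cdot4^{\eta n_s}\rceil$. Then Algorithm 1 tolerates rate $\eta$ in all six poisoning models.*

At $\eta=d^{c-1}$ we have $T=2^{O(d^c)}$, so the exponent $c$ in Theorem 1 is exact.

### The reduction and its consequences

The *weight* of a vector is its number of nonzero entries.

**Theorem 3.** *Fix $C,\varepsilon>0$, and let $\mathbb F$ be $\mathbb Q$ or a fixed finite field. There is a deterministic algorithm that maps a 3SAT formula with $N$ clauses, for $N$ large, to a subspace $W\subseteq\mathbb F^d$ and a linear form $\lambda$, where $d=\lceil N^{1+C+\varepsilon}\rceil$. It runs in time $2^{O(\sqrt N)}$, its output has polynomial length, and:*

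1. *If the formula is satisfiable, some $0/1$ vector $\xi\in W$ has $\lambda(\xi)=1$ and weight at most $N^{1+\varepsilon}$.*
2. *Otherwise, every $\xi\in W$ with $\lambda(\xi)\neq0$ has weight at least $N^{1+C-\varepsilon}$. This also holds over every extension of $\mathbb F$.*

In the corollaries, $0<\varepsilon<c<1$ and $\beta>0$ are fixed, ETH is assumed, and polynomial factors in the running time are omitted.

**Corollary 1** (Proper learning). *No algorithm with running time $2^{d^{c-\varepsilon}}$ distinguishes training sets on which some linear classifier has error rate at most $d^{c-1}$ from those on which every linear classifier has error rate at least $1/2-\beta$.*

**Corollary 2** (Syndrome decoding). *No algorithm with running time $2^{d^{c-\varepsilon}}$ distinguishes linear systems in $d$ variables over $\mathbb F$ that have a solution of weight at most $d^c$ from those whose solutions all have weight at least $d^{1-\varepsilon}$.*

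For $c<1-\varepsilon$, guessing a random superset of the support, as in [9], solves this problem in time $2^{O(d^c\log d)}$.

**Corollary 3** (Closest vector). *For fixed $0<g<1/2$ and $0<\varepsilon<1-2g$, the Euclidean closest vector problem in ambient dimension $d$ cannot be approximated within $d^{g}$ in time $2^{d^{1-2g-\varepsilon}}$.*

**Comparison with previous works.** Near-linear NP-hardness [16, 17] corresponds to the end $c\to0$ of the curve. Under ETH, a polynomial reduction gives a bound $2^{d^{\delta}}$, where $\delta$ depends on the blow-up of the reduction. Reaching the exponent $c$ requires two properties together. The sparse solution must be almost as short as the 3SAT witness, and the dimension must be almost as small as the weight bound in the unsatisfiable case. Theorem 3 has both.

**Prior knowledge about the poisoning model.** Among the six models, only deletion escapes the lower bound. Under $P^2$ the poisoned set remains separable, and any separator is correct at $x$ when $\eta<\alpha$. Linear programming therefore tolerates a constant rate.

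### Overview of the proof

We write the 3SAT witness on a grid and encode it with a tensor code of almost linear length. Each plane of the grid gets a few tables, and the intended solution puts a single 1 in each table. An arbitrary solution describes a signed combination of words on each plane.

Lemma 5 shows that sparse tables must come from a short list of words, even when the tables are barely larger than the sparsity bound. The code ensures that a word on such a list is usually identified by its value at one point. We can therefore follow a single word from plane to plane and obtain an assignment that satisfies almost all constraints.

## 5 Conclusion

For determined predictions of linear classifiers, random selection gives the best possible trade-off between time and certified radius, up to a factor $d^{\varepsilon}$ and assuming ETH. This is a computational form of the scaling proposed in [4]: the rate $1/d$ can be exceeded by a polynomial factor $\tau$, but only in time essentially exponential in $\tau$.

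The lower bound is a worst-case statement about individual test points, and its instances have very small margins. It leaves room for better defenses under distributional assumptions, and it does not bound the average test error of improper learners.

## References

[1] R. Chen, J. Li, C. Wu, B. Sheng, P. Li. A framework of randomized selection based certified defenses against data poisoning attacks. arXiv:2009.08739.

[2] J. Jia, X. Cao, N. Z. Gong. Intrinsic certified robustness of bagging against data poisoning attacks. arXiv:2008.04495.

[3] A. Levine, S. Feizi. Deep partition aggregation. arXiv:2006.14768.

[4] W. Wang, A. Levine, S. Feizi. Lethal dose conjecture on data poisoning. NeurIPS 2022.

[5] S. Hanneke, A. Karbasi, M. Mahmoody, I. Mehalel, S. Moran. On optimal learning under targeted data poisoning. NeurIPS 2022.

[6] B. Chornomaz, Y. Koren, S. Moran, T. Waknine. Agnostic learning under targeted poisoning. arXiv:2506.03075.

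[7] M.-F. Balcan, A. Blum, S. Hanneke, D. Sharma. Robustly-reliable learners under poisoning attacks. COLT 2022.

[8] On robustness of linear classifiers to targeted data poisoning. arXiv:2511.12722.

[9] E. Prange. The use of information sets in decoding cyclic codes. IRE Trans. Inf. Theory, 1962.

[10] M. Fischler, R. Bolles. Random sample consensus. Commun. ACM, 1981.

[11] M. Kearns, M. Li. Learning in the presence of malicious errors. SIAM J. Comput., 1993.

[12] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. JCSS, 1997.

[13] V. Feldman, P. Gopalan, S. Khot, A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. SIAM J. Comput., 2009.

[14] V. Guruswami, P. Raghavendra. Hardness of learning halfspaces with noise. SIAM J. Comput., 2009.

[15] A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC 2016.

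[16] Z. Song. Hardness of Euclidean closest vector within $n^{1/2-\epsilon}$ and binary nearest codeword within $n^{1-\epsilon}$. IACR ePrint 2026/1655.

[17] I. Hair, A. Sahai. Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869.

[18] I. Dinur, G. Kindler, R. Raz, S. Safra. Approximating CVP to within almost-polynomial factors is NP-hard. Combinatorica, 2003.

[19] V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. J. ACM, 2009.

[20] M. Cheraghchi, P. Indyk. Nearly optimal deterministic algorithm for sparse Walsh–Hadamard transform. arXiv:1504.07648.

[21] A. Polishchuk, D. Spielman. Nearly-linear size holographic proofs. STOC 1994.

[22] Y. Dikstein, I. Dinur. Agreement theorems for high dimensional expanders in the low acceptance regime: the role of covers. STOC 2024.

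[23] M. Bafna, D. Minzer. Characterizing direct product testing via coboundary expansion. STOC 2024.

[24] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? JCSS, 2001.

[25] I. Dinur. The PCP theorem by gap amplification. J. ACM, 2007.

[26] E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. SIAM J. Comput., 2008.

[27] V. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic.* Academic Press, 1965.

# Appendix

## A Proof of Theorem 1

We assume Theorem 3, which is proved in Appendix C. Write $k=N^{1+\varepsilon}$ and $M=N^{1+C-\varepsilon}$ for its two weight bounds, with $\varepsilon<1$.

**Lemma 1.** *Fix $\beta\in(0,1/2)$. From formulas $\varphi_+,\varphi_-$ with $N$ clauses one can compute, in time $2^{O(\sqrt N)}$, a training set $D'$ of polynomial length and a point $x$ in dimension $d=2\lceil N^{1+C+\varepsilon}\rceil$ such that, for each $y\in\{\pm1\}$:*

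1. *If $\varphi_y$ is satisfiable, some linear classifier with $h(x)=y$ has error rate at most $\eta_0=3k/(\beta M)$.*
2. *Otherwise, every linear classifier with $h(x)=y$ has error rate at least $1/2-\beta$.*

*Proof.* Theorem 3 over $\mathbb Q$ gives $(W_+,\lambda_+)$ and $(W_-,\lambda_-)$. Choose an integer matrix that defines a map $w\mapsto\xi(w)$ from $\mathbb R^d$ onto the real span of $W_+\times W_-$. After scaling this matrix, the coordinates $\xi_i$ and the forms $\lambda_\pm$ are integer linear forms in $w$. We identify such forms with vectors in $\mathbb Z^d$.

*Test forms.* Choose a prime $p\in[d,2d]$ and index the coordinates by $\mathbb Z_p$, padding with zeros. Let $L=\lceil2p/(\beta M)\rceil\le p$. For $u,v\in\mathbb Z_p$ and integers $1\le a\le\lceil2L/\beta\rceil$, define the *test form*
$$f=\sum_{j=1}^{L}a^{j-1}\xi_{u+jv}.$$

Suppose $\xi(w)$ has weight at least $M$. The indices $u+jv$ are pairwise independent, so by Chebyshev's inequality they all miss its support with probability at most $p/(LM)\le\beta/2$. Otherwise $f(w)$ is a nonzero polynomial in $a$ of degree less than $L$. Hence at most a $\beta$ fraction of the test forms vanish at $w$.

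If instead $\xi(w)$ has weight at most $k$, then at most an $Lk/p\le\eta_0$ fraction are nonzero at $w$.

*The data.* Let $A$ bound the absolute values of the entries of all test forms and of $\lambda_\pm$. Put $\Lambda=7d\cdot d!\,A^d$, $J=\lceil1/\beta\rceil$ and $\lambda=\lambda_++\lambda_-$. For each test form $f$ and each $j\in[J]$, put in $D'$ the pair of samples
$$(j\Lambda f+\lambda,\,+1),\qquad(j\Lambda f-\lambda,\,-1).$$
The test point is $x=3(2J+1)(\lambda_+-\lambda_-)$.

*Part 1.* Let $\xi(w)$ be the sparse solution in $W_y$ and zero in $W_{-y}$, and let $w_0=0$. Then $h(x)=y$, and both samples of a pair are correct whenever $f(w)=0$.

*Part 2.* Let $h(x)=y$. If both samples of a pair are correct, then $\lambda(w)>0$ and $|j\Lambda f(w)+w_0|\le\lambda(w)$. If no pair is correct, the error rate is at least $1/2$. So we may normalize $\lambda(w)=1$.

Call $f$ *good* if its pair is correct for two values of $j$. A good form satisfies $|\Lambda f(w)|\le2$ and forces $|w_0|\le2J+1$. Suppose that more than a $\beta$ fraction of the forms are good. From $h(x)=y$ we get $\lambda_y(w)-\lambda_{-y}(w)\ge-1/3$, and so $\lambda_y(w)\ge1/3$.

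Every $w'$ at which all good forms vanish has $\xi(w')$ of weight less than $M$, and therefore $\lambda_y(w')=0$. Thus $\lambda_y$ is a linear combination of at most $d$ independent good forms. By Cramer's rule, its coefficients have absolute value at most $d!\,A^d$. This gives $|\lambda_y(w)|\le2/7$, a contradiction.

So at most a $\beta+1/J\le2\beta$ fraction of the pairs are correct, and the error rate is at least $1/2-\beta$. ∎

*Proof of Theorem 1.* Apply Lemma 1 with $\beta=(1/2-\alpha)/2$, with $\varepsilon'=\varepsilon/4$ in place of $\varepsilon$, and with $C>0$ defined by $1+C+\varepsilon'=(1+\varepsilon)/c$. Then
$$d^c=\Theta(N^{1+\varepsilon}),\qquad \eta_0d=O(N^{1+3\varepsilon/4}),\qquad d^{c-\varepsilon}=O(N^{1-\varepsilon^2}).\tag{1}$$
For large $N$ we thus have $2\eta_0\le d^{c-1}$ and $\eta_0\le\beta$.

Suppose that $\varphi_y$ is satisfiable and $\varphi_{-y}$ is not. Take the classifier from part 1, and obtain $D$ from $D'$ by either relabeling or removing the samples that it misclassifies. Then $D$ is separable. By part 2, every classifier with $h(x)=-y$ makes at least $(1/2-\beta-\eta_0)|D'|\ge\alpha|D|$ errors on $D$. So $(D,x)$ is $\alpha$-determined with label $y$.

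The set $D'$ arises from $D$ by at most $2\eta_0|D|$ label flips or insertions, respectively. A defense that tolerates rate $d^{c-1}$ therefore outputs $y$ on $(D',x)$.

Now take any formula and fix its variables one at a time. At each step, let $\varphi_+$ and $\varphi_-$ be the two restrictions, padded to $N$ clauses, and keep the one chosen by the defense. Stop the defense if it exceeds its time bound. If it is randomized, take the majority of $O(\log N)$ runs.

When exactly one restriction is satisfiable, the defense chooses it. When both are, either choice is safe. So a satisfiable formula yields a satisfying assignment, which we verify at the end. By (1), the total time is $2^{o(N)}$, contradicting ETH. ∎

## B Proof of Theorem 2

Let $n=|D|$ and let $\Omega$ be the untouched samples. Both $D\setminus\Omega$ and $D'\setminus\Omega$ have size at most $\eta n$. Hence $|\Omega|/|D'|\ge1-\eta$, and a subset lies in $\Omega$ with probability at least $(1-\eta)^{n_s}\ge4^{-\eta n_s}$.

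Condition on this event. By the optimality conditions and Carathéodory's theorem, the least-norm separator is determined by at most $d+1$ samples. The leave-one-out argument bounds its expected error rate on $\Omega$ by $(d+1)/(n_s+1)\le\alpha/8$. With probability at least $1/2$ this rate is at most $\alpha/4$. The classifier then makes at most $\alpha n/4+\eta n\le\alpha n/2$ errors on $D'$.

Some trial produces such a classifier with probability at least $1-e^{-3/2}>2/3$. Every classifier with $h(x)\neq y$ makes at least $(\alpha-\eta)n\ge3\alpha n/4$ errors on $D'$, so it is not selected. ∎

## C Proof of Theorem 3

### C.1 Measures and hashing

A *measure* on a finite set is any function $\nu$ from that set into a field. Its *atoms* are the points where it is nonzero, and $|\nu|$ is their number. Its *mass* is the sum of its values. The pushforward under a map $f$ is
$$(f\nu)(u)=\sum_{f(z)=u}\nu(z).$$
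Values may cancel in this sum. No argument below depends on the field of values.

All *linear maps* in C.1–C.3 are $\mathbb F_2$-linear. The *width* of a map is its number of output bits. Short inputs and outputs are padded with zeros, and logarithms are in base 2.

An element of a set $A$ is *isolated* by a map if no other element of $A$ has the same image. A family $(H_s)$ is *$(K,\delta)$-isolating* if, whenever $|A|\le K$, a uniformly random $H_s$ fails to isolate at most $\delta|A|$ elements in expectation. Isolated atoms cannot cancel, so
$$\max_s|H_s\mu|\ge(1-\delta)|\mu|\qquad\text{whenever }|\mu|\le K.\tag{2}$$
We call $(H_s\mu)_s$ the *sketch* of $\mu$. By (2), if $\delta<1$, two measures with at most $K/2$ atoms each and the same sketch are equal.

We use the expanders of [19] in their linear form [20, Theorem 12 and Lemma 8].

> For every constant $a>0$ and all $\ell,\kappa,\gamma$, there are explicit linear maps $H_1,\dots,H_m$ on $\mathbb F_2^\ell$, with $m=O(\ell\kappa/\gamma)^{1+1/a}$ and width at most $(1+a)\kappa+\log m$, such that $\mathbb E_s|H_s(A)|\ge(1-\gamma)|A|$ whenever $|A|\le2^\kappa$.

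For $\kappa>\ell$, the identity map serves.

**Lemma 2.** *With $\gamma=\delta/(4\kappa)$, this family is $(2^\kappa,\delta)$-isolating. It remains so on tuples with any number of blocks, when the same $H_s$ is applied to some specified blocks and the other blocks are left unchanged.*

*Proof.* Arrange a set $A$ of tuples as the leaves of its prefix tree. At each node, order the children by their numbers of leaves, $n_1\ge n_2\ge\cdots$. Call a child *bad* if its block has the same image as that of an earlier sibling.

The first child is never bad. Among the first $j\ge2$ children, the expected number of bad ones is at most $\gamma j\le2\gamma(j-1)$. By summation by parts, the expected number of leaves below bad children of this node is at most $2\gamma\sum_{j\ge2}n_j$.

A leaf lies below at most $\log|A|\le\kappa$ children that are not first. So in expectation at most $2\gamma\kappa|A|$ leaves lie below a bad child. The other leaves have distinct images. Hence at most $4\gamma\kappa|A|$ leaves fail to be isolated, in expectation. ∎

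### C.2 Sparse tables come from a sparse measure

A linear map $g$ *factors through* $v$ if $g=g'\circ v$ for a linear $g'$. Consider a set of linear maps on $\mathbb F_2^\ell$, called *views*, and a measure $\mu_v$ on the image of each view $v$. The family is *consistent* if any two of its measures have the same pushforward under every $g$ that factors through both views. Then $\mu_g$ is well defined for every $g$ that factors through a view.

In this subsection $\kappa$ is large and $\omega=4\kappa$.

**Lemma 3.** *Let $5\omega<\ell\le2^{\kappa/40}$. There is a $(2^\kappa,1/2)$-isolating family $(g_s)$ of $\ell^{O(1)}$ linear maps on $\mathbb F_2^\ell$ with the following property. For every linear map $\pi$ of width at most $\omega$, there are $\ell^{O(1)}$ views of width at most $\min\{3\ell/4,\,8\omega\sqrt\ell\}$ such that:*

1. *The map $\pi$ and each $g_s$ factor through some view.*
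2. *Every consistent family with at most $\theta\le2^{\kappa/4}$ atoms per view consists of the pushforwards of one measure on $\mathbb F_2^\ell$ with at most $2\theta$ atoms.*

*Proof.* Take $H_1,\dots,H_m$ from Lemma 2 with $a=1$ and $\delta=1/(18\ell)$. Then $m+1\le\ell^9\le2^{\kappa/4}$, and the width is at most $\omega$. We give one construction for each width bound, and use the one whose bound is smaller.

**Width $3\ell/4$.** Split the input into halves $(x,y)$ and put $H_0y=\pi(0,y)$. The views are $(x,H_sy)$ for $0\le s\le m$, and $g_t=(H_tx,y)$ for $1\le t\le m$. The map $\pi$ factors through the view with $s=0$.

Let $X$ be the set of $x$ that occur in atoms of views of the first kind. Let $Y$ be the set of $y$ that occur in atoms of views of the second kind. Both have size at most $(m+1)\theta\le2^{\kappa/2}$. By (2), the sketch map $\Phi$ on measures on $X$ is injective. So is the sketch map $\Psi$ on measures on $Y$, in which we include $H_0$.

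Stack the measures of the two kinds into tensors $\mathbf a$ and $\mathbf b$. Consistency says that $(\Phi\otimes I)\mathbf a=(I\otimes\Psi)\mathbf b$. Let $\Phi^-$ be a left inverse of $\Phi$, and put $\mu=(\Phi^-\otimes I)\mathbf b$. Then $(I\otimes\Psi)\mu=\mathbf a$. Applying $\Phi\otimes I$ and using the injectivity of $\Psi$ gives $(\Phi\otimes I)\mu=\mathbf b$.

So $\mu$ has the required pushforwards. It has at most $|X||Y|\le2^\kappa$ atoms, and (2) for the family $(g_t)$ improves this bound to $2\theta$.

**Width $8\omega\sqrt\ell$.** Write the input as an $L\times L$ matrix $Z$, where $L=\lceil\sqrt\ell\rceil$ and unused entries are zero. Let $y_i(Z)$ be the value of $\pi$ on the matrix that keeps only row $i$. Then $\pi=\sum_iy_i$. Put $y=(y_1,\dots,y_L)$.

Let $P_i$ be the diagonal projection onto the first $i$ coordinates. The *column views* are $(y,ZH_t^{\top})$. The *row views* are $(y,RZ)$, where $R$ ranges over the vertically stacked matrices
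$$R_{s,s',i}=(H_s;\ H_{s'}P_{i-1};\ e_i^{\top}),\qquad s,s'\in[m],\ i\in[L].$$
All widths are at most $4\omega L$. Part 1 holds with $g_t=ZH_t^\top$.

For any left multiple $R$ of one of these matrices, write $\mu_R$ for the measure of $(y,RZ)$. Suppose all measures have at most $3\theta$ atoms, and let $M=\max_s|\mu_{H_s}|$.

Applying $H_s$ to a column measure gives a pushforward of $\mu_{H_s}$. By (2), every column measure thus has at most $M/(1-\delta)$ atoms. Applying $H_t^\top$ to $\mu_R$ gives a pushforward of a column measure. Hence
$$|\mu_R|\le M/(1-\delta)^2\le(1+3\delta)M.\tag{3}$$
In particular, if $M=0$ then all measures vanish.

Otherwise, fix $s$ attaining $M$. Let $R$ have first block $H_s$. Every atom $u$ of $\mu_{H_s}$ has at least one atom of $\mu_R$ above it. Call $u$ *simple for $R$* if it has exactly one. That atom then has the same coefficient as $u$. By (3), at most $3\delta M$ atoms are not simple for $R$. Simplicity passes to left multiples of $R$ that keep the first block, and the unique atoms correspond.

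Let $U$ be the set of atoms that are simple for $(H_s;e_i^\top)$ for every $i$. For $u\in U$, the unique atoms above $u$ specify the rows of a matrix $Z(u)$. These atoms lie in the images of their maps. Therefore the unused entries of $Z(u)$ are zero, and $y(Z(u))$ is the $y$-part of $u$. Define
$$\mu'=\sum_{u\in U}\mu_{H_s}(u)\,\mathbf 1_{Z(u)}.$$

Fix $s'$, and let $U'\subseteq U$ be the set of atoms that are simple for $R_{s,s',i}$ for every $i$. Then $|U'|\ge(1-3L\delta)M$. For $u\in U'$, the atom of $\mu_{(H_s;H_{s'}P_i)}$ above $u$ is $(u,H_{s'}P_iZ(u))$. This follows by induction on $i$ from $P_0=0$ and
$$H_{s'}P_i=H_{s'}P_{i-1}+(H_{s'}e_i)e_i^\top.$$

Take $i=L$. By (3), at most $3(L+1)\delta M$ atoms of $\mu_{(H_s;H_{s'})}$ do not lie above $U'$. Also $|U\setminus U'|\le3L\delta M$. So $\mu_{H_{s'}}$ differs from the corresponding pushforward of $\mu'$ in at most $9L\delta M\le M/2$ points.

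This holds for every $s'$. Subtracting the pushforwards of $\mu'$ therefore gives a consistent family in which $M$ is at most half as large. Repeat until $M=0$. At most $\theta+\theta/2+\cdots\le2\theta$ atoms are subtracted in total, which also keeps every measure within the assumed bound $3\theta$. The sum of the subtracted measures proves part 2. ∎

**Lemma 4.** *Let $\ell\le2^{\kappa/40}$, and let $\mathcal P$ be a nonempty set of linear maps on $\mathbb F_2^\ell$ of width at most $4\kappa$. One can construct a set $\mathcal F\supseteq\mathcal P$ of at most $|\mathcal P|\,\ell^{O(1)}2^{O(\log^2\kappa)}$ linear maps, of width at most $20\kappa$, with the following property. If $|f\nu|\le2^{\kappa/5}$ for all $f\in\mathcal F$, then some $\mu$ with $|\mu|\le2^{\kappa/4}$ satisfies $\pi\mu=\pi\nu$ for all $\pi\in\mathcal P$.*

*Proof.* If $\ell\le5\omega$, use $\mathcal P$ and the identity map, and take $\mu=\nu$.

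Otherwise, take the views of Lemma 3 separately for each $\pi\in\mathcal P$. Let $(H_s)$ be the hash family in its proof. Recurse on the image of each view $v$, requiring agreement on the following maps:

- the map $\pi$, if it factors through $v$;
- the maps $H_s\circ g_t$, for all $s$ and each $g_t$ that factors through $v$;
- the maps $H_s\circ g$, for all $s$ and each other view $v'$ belonging to $\pi$, where the rows of $g$ are a fixed basis of the intersection of the row spaces of $v$ and $v'$.

Let $\mathcal F$ consist of $\mathcal P$ and the resulting maps, each composed with its view.

The recursion replaces each $v\nu$ by a sparse measure $\mu_v$. For $g$ as in the third item, $\mu_v$ and $\mu_{v'}$ push forward to sparse measures that both have the sketch of $g\nu$. So these pushforwards are equal, and the family belonging to $\pi$ is consistent. Lemma 3 gives a measure $\mu^\pi$ with $\pi\mu^\pi=\pi\nu$.

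By the second item, $g_t\mu^\pi$ has the sketch of $g_t\nu$, so it does not depend on $\pi$. Since $(g_t)$ is isolating, all the $\mu^\pi$ are the same measure $\mu$.

Each level of the recursion doubles the bound on the number of atoms and multiplies the number of maps by $\ell^{O(1)}$. While $\ell\ge(8\omega)^4$, the length drops to at most $\ell^{3/4}$. After that, it drops by a factor $3/4$ at each level. Both phases have $O(\log\kappa)$ levels. This gives the bound on $|\mathcal F|$. It also shows that every measure in the recursion has at most $\kappa^{O(1)}2^{\kappa/5}\le2^{\kappa/4}$ atoms. ∎

### C.3 Tables of almost optimal size

In Lemma 4 the size of a table is a large power of the sparsity bound. We now bring this power arbitrarily close to 1.

**Lemma 5.** *For every integer $t\ge1$ there is a constant $C_t$ such that the following holds for large $\kappa$. Let $\mathcal P\ne\emptyset$ and $\mathcal Q$ be sets of linear maps on $\mathbb F_2^\ell$, of widths at most $(t+3)\kappa$ and $\kappa$ respectively. Let $Z\subseteq\mathbb F_2^\ell$ be defined by prescribing a set of allowed values for each map in $\mathcal Q$. Put $B=\ell(|\mathcal P|+|\mathcal Q|)2^{\log^2\kappa}$, and suppose $B^{C_t}\le2^{\kappa/20}$.*

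*Then one can construct a set $\mathcal T\supseteq\mathcal P$ of at most $B^{C_t}$ linear maps, of width at most $(t+25)\kappa$, with the following property. If $\nu$ is a measure on $Z$ and $|f\nu|\le2^{t\kappa}$ for all $f\in\mathcal T$, then some measure $\mu$ on $Z$ with $|\mu|\le2^{(t+1)\kappa-1}$ satisfies $\pi\mu=\pi\nu$ for all $\pi\in\mathcal P$.*

*Proof.* Put $q=t+3$. Take a $(2^\kappa,1/(4q))$-isolating family $(H_s)$ from Lemma 2 with $a=1/q$. If $C_t$ is large enough, its width is at most $\kappa+2\kappa/q$.

**One round.** Let $\mathcal B$ be a set of linear maps of width $q\kappa$. Split each $\pi\in\mathcal B$ into blocks $\pi_1,\dots,\pi_q$ of width $\kappa$. For each seed tuple $(s_1,\dots,s_q)$, define the *addresses*
$$A_i=(H_{s_1},\dots,H_{s_i},\pi_{i+1},\dots,\pi_q),\qquad0\le i\le q.$$
Thus $A_0=\pi$, while $A_q$ does not depend on $\pi$. Every address has width at most $(q+2)\kappa$.

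Apply Lemma 4 to all maps $(e,H_{s'})$, where $e$ is either a pair $(\pi_i,H_s)$ or a member of $\mathcal Q$. These have width at most $4\kappa$. Let $\mathcal F$ be the resulting set. Let $\mathcal B^+$ be the list of all pairs $(A,f)$, with $A$ an address and $f\in\mathcal F$. These maps have width at most $(t+25)\kappa$.

*Claim. If $\nu$ is a measure on $Z$ and $|g\nu|\le S$ for all $g\in\mathcal B^+$, then there is a measure $\mu$ on $Z$ with*
$$|\mu|\le|\mathcal B^+|\,S\,2^{\kappa/4},\qquad|\pi(\nu-\mu)|\le5q\,|\mathcal F|\,S\,2^{-\kappa/5}\quad\text{for all }\pi\in\mathcal B.$$

To prove the claim, let $\nu_{A,c}$ be the restriction of $\nu$ to the *bucket* $\{A=c\}$. Call the bucket *heavy* if $|f\nu_{A,c}|>2^{\kappa/5}$ for some $f\in\mathcal F$, and *light* otherwise. We have $\sum_c|f\nu_{A,c}|=|(A,f)\nu|\le S$. So each address has at most $E=|\mathcal F|S2^{-\kappa/5}$ heavy buckets.

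For a light bucket, Lemma 4 gives a measure $\mu_{A,c}$ with at most $2^{\kappa/4}$ atoms. It is determined by its sketch, and it is zero if all $f\nu_{A,c}$ vanish. It has the same mass as $\nu_{A,c}$. Moreover, for each $e$ as above and each value $u$,
$$\mu_{A,c}|_{\{e=u\}}\ \text{ and }\ \nu_{A,c}|_{\{e=u\}}\ \text{ have the same sketch.}\tag{4}$$
If the second restriction is zero, then so is the first. Every block of $A$ and every map in $\mathcal Q$ is a function of some $e$. Hence $\mu_{A,c}$ is supported on $Z\cap\{A=c\}$.

Put $\mu_A(z)=\mu_{A,A(z)}(z)$ when the bucket of $z$ is light, and leave it undefined otherwise. Consider consecutive addresses $A_{i-1}$ and $A_i$, and let $e=(\pi_i,H_{s_i})$. The two buckets of $z$ have the same intersection with $\{e=e(z)\}$. If both are light, (4) shows that their sparse measures agree on this intersection. Therefore
$$\mu_{A_{i-1}}(z)=\mu_{A_i}(z)\qquad\text{whenever both are defined.}\tag{5}$$

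Let $\mu(z)$ be the value that $\mu_{A_q}(z)$ takes for more than half of the seed tuples, or $0$ if there is no such value. Every atom of $\mu$ is an atom of some $\mu_{A,c}$, and at most $|\mathcal B^+|S$ of these measures are nonzero. This proves the bound on $|\mu|$ and shows that $\mu$ is supported on $Z$.

Fix $\pi\in\mathcal B$. Consider a light bucket $\{\pi=c\}$ with $(\pi\nu)(c)\neq(\pi\mu)(c)$. Comparing masses, it contains a point $z$ with $\mu_\pi(z)\ne\mu(z)$. Let $X$ contain one such point from each such bucket. By (5) and the definition of $\mu$, each $z\in X$ lies in a heavy bucket of one of $A_1,\dots,A_q$ for at least half of the seed tuples.

Now choose the seeds at random. Let $X_0=X$, and let $X_i$ be the set of elements of $X_{i-1}$ isolated by $A_i$. The map $A_{i-1}$ is injective on $X_{i-1}$. After the block $\pi_i$ is deleted from it, its fibers in $X_{i-1}$ have size at most $2^\kappa$. The seed $s_i$ is independent of these fibers, so
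$$\mathbb E|X_{i-1}\setminus X_i|\le|X|/(4q).$$
Each heavy bucket of $A_i$ contains at most one element of $X_q$. Hence $|X|/2\le|X|/4+qE$, that is, $|X|\le4qE$. Adding the at most $E$ heavy buckets of $\pi$ proves the claim.

**Iteration.** Take a $(2^{(t+1)\kappa},1/2)$-isolating family $(G_s)$ on inputs of $(t+25)\kappa$ bits from Lemma 2, with $a=1/(t+1)$. Its width is at most $q\kappa$. Define
$$\mathcal B_0=\mathcal P,\qquad\mathcal B_{j+1}=\{G_s\circ g:\ g\in\mathcal B_j^+,\ \text{all }s\},\qquad\mathcal T=\mathcal P\cup\bigcup_{j=0}^{10t}\mathcal B_j^+.$$
Each round takes a list of size $p$ to one of size $(pB)^{O_t(1)}$, and the number of rounds is constant. So for a suitable $C_t$, these lists have total size at most $B^{C_t}\le2^{\kappa/20}$. In every round, $5q|\mathcal F|2^{-\kappa/5}\le\frac12\,2^{-\kappa/10}$ for large $\kappa$.

Start with $\nu_{10t}=\nu$. For $j=10t,\dots,0$ we maintain
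$$|g\nu_j|\le2^{j\kappa/10}\qquad\text{for all }g\in\mathcal B_j^+.\tag{6}$$
This holds for $j=10t$ by assumption. Given (6), the claim yields a measure $\mu_j$ on $Z$ with at most $2^{(t+0.3)\kappa}$ atoms. The difference $\nu_{j-1}=\nu_j-\mu_j$ satisfies
$$|\pi\nu_{j-1}|\le\tfrac12\,2^{(j-1)\kappa/10}\qquad\text{for all }\pi\in\mathcal B_j.\tag{7}$$

Let $j\ge1$ and $g\in\mathcal B_{j-1}^+$. Since $g\in\mathcal T$, we already know that
$$|g\nu_{j-1}|\le2^{t\kappa}+(10t+1)2^{(t+0.3)\kappa}\le2^{(t+1)\kappa}.$$
So (2) applies to $g\nu_{j-1}$ and the family $(G_s)$. Together with (7), it gives (6) for $j-1$.

At $j=0$ the right side of (7) is less than 1. Thus $\mu=\sum_j\mu_j$ agrees with $\nu$ under every map in $\mathcal P$, and $|\mu|\le2^{(t+1)\kappa-1}$. ∎

### C.4 The reduction

Put $t=\lceil75C/\varepsilon\rceil$ and $\kappa=\lceil(C/t)\log N\rceil$, so that $2^{t\kappa}=\Theta(N^C)$. Let $r$ be a large constant, to be chosen after $t$.

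**Step 1: constraints on a grid.** We use the quasi-linear PCP theorem [25, 26], with the degree reduction of [25].

> A 3SAT formula with $N$ clauses can be mapped in polynomial time to a system of two-variable constraints over a constant alphabet, with $N'$ variables, $N\le N'\le N\,\mathrm{polylog}\,N$, each occurring in a bounded number of constraints. Satisfiable formulas give satisfiable systems. For unsatisfiable formulas, every assignment violates $\Omega(N')$ constraints.

Place the variables in $[b]^r$, where $b=\lceil N'^{1/r}\rceil$. Split the constraints into $O(1)$ matchings, and regard each matching as a permutation of $[b]^r$. Every such permutation is a product of $2r-1$ permutations, each of which changes only one fixed coordinate [27].

Let each grid point store its own value and, for each matching and each stage, a copy of the value routed through it. Impose equality between consecutive copies. Check each original constraint at the end of its route.

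The result is a system on arrays $X:[b]^r\to\mathbb F_2^\sigma$, with $\sigma$ constant. It consists of a constant number of families of constraints. Each family has a direction $i$ and a permutation $\psi$ that changes only coordinate $i$, possibly the identity. It contains one constraint on $(X(a),X(\psi(a)))$ for every $a\in[b]^r$, possibly trivial.

Satisfiability is preserved. A violated original constraint forces a violation on its route, and distinct routes use distinct constraints. So in the unsatisfiable case every array violates at least a fraction $\gamma=\gamma(r)>0$ of the constraints. Put $\delta=\gamma/(20r)$.

**Step 2: a tensor code.** Take a $(2^{(t+1)\kappa},\delta/2)$-isolating family on $\mathbb F_2^b$ from Lemma 2, with $a=r$. Repeat its members cyclically until their number $m$ is the next multiple of $b$. This at most doubles the probability of each member, so the family is $(2^{(t+1)\kappa},\delta)$-isolating. Append to $H_s$ one more output bit, namely input coordinate $s\bmod b$. We have $b\le m\le b^{1+1/r}\,\mathrm{polylog}\,N$, and the width is $O(\log N)$.

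A *point*, *line* or *plane* of $[m]^r$ is a face with 0, 1 or 2 free coordinates. For a face $F$, obtain $X_F$ from $X$ by applying $H_s$ along each axis that $F$ fixes to a value $s$. A *word* of $F$ is any array of the same shape as $X_F$. A word $y$ of $F$ restricts in the same way to a word $y_{F'}$ of each subface $F'$. Restrictions are linear. They compose, because maps along different axes commute.

The *symbol* of a word at a point $v$ is its entry at the appended position on every axis. The symbol of $X_v$ is $X(\bar v)$, where $\bar v=v\bmod b$. For any word $y$ of a plane $\Pi$ and any $v\in\Pi$, the symbol of $y_v$ depends only on $\bar v$. Call $y$ *valid* if these symbols satisfy every constraint with both ends in $\Pi\bmod b$. A word of a plane has $\ell=b^2\,\mathrm{polylog}\,N$ bits.

**Step 3: the linear system.** Fix a $(2^{(t+1)\kappa},1/2)$-isolating family $(G_s)$ on $\mathbb F_2^\ell$ from Lemma 2, with $a=1/(t+1)$. For large $r$, its width is at most $(t+3)\kappa$.

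For each plane $\Pi$, apply Lemma 5 with $Z$ the set of valid words. The set $\mathcal Q$ consists of the pairs of symbols read by the constraints. The set $\mathcal P$ consists of the maps $y\mapsto G_s(y_F)$, for all $s$ and all points and lines $F\subset\Pi$. Here $B\le b^{O(t)}N^{o(1)}$, where the exponent $O(t)$ does not depend on $r$. Choose $r$ so large that, for large $N$,
$$B^{C_t}\le\min\{2^{\kappa/20},N^{\varepsilon/4}\},\qquad 2/r\le\varepsilon/4,\qquad\ell\le\sqrt N.$$
Let $\mathcal T_\Pi$ be the resulting set of maps.

There is one variable for each plane $\Pi$, each $f\in\mathcal T_\Pi$ and each output value of $f$. The subspace $W$ is defined by three conditions.

1. The variables of each plane $\Pi$ equal the tables $(f\nu_\Pi)_{f\in\mathcal T_\Pi}$ of some measure $\nu_\Pi$ on valid words.
2. Planes that share a point or line $F$ have equal tables for each map $y\mapsto G_s(y_F)$.
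3. All tables have the same sum. This sum is $\lambda$.

The first condition is membership in the span of at most $2^\ell$ explicit $0/1$ vectors. So a basis of $W$, of polynomial length, can be computed in time $2^{O(\sqrt N)}$. Over an extension field, this basis spans the subspace defined by the same conditions.

There are at most $N^{1+2/r}$ planes. Each has at most $N^{\varepsilon/4}$ tables, of size at most $2^{(t+25)\kappa}=O(N^{C+\varepsilon/3})$. So there are at most $d$ variables, and we pad with zero coordinates.

If $X$ satisfies all constraints, take each $\nu_\Pi$ to be the unit mass at $X_\Pi$. This gives a $0/1$ vector with $\lambda=1$ and a single 1 in each table. Its weight is at most $N^{1+\varepsilon}$, which proves part 1 of the theorem.

**Step 4: soundness.** Let the formula be unsatisfiable, and let $\xi\in W$ have $\lambda(\xi)\ne0$. Call a plane *bad* if one of its tables has more than $2^{t\kappa}$ nonzero entries, and *good* otherwise. We show that more than $\delta m^{r-2}$ planes are bad. Since $m^{r-2}\ge N^{1-2/r}$, the weight of $\xi$ then exceeds $\delta N^{1-2/r+C}\ge N^{1+C-\varepsilon}$, as required.

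Suppose instead that at most $\delta m^{r-2}$ planes are bad. For each good plane $\Pi$, Lemma 5 gives a measure $\mu_\Pi$ on valid words with at most $2^{(t+1)\kappa-1}$ atoms. For a point or line $F\subset\Pi$, let $\mu_F$ be its pushforward. By condition 2 and (2), $\mu_F$ does not depend on the good plane chosen. All these measures have mass $\lambda(\xi)$, so they are nonzero.

An atom of $\mu_\Pi$ is *isolated at $v$* if no other atom has the same restriction to $v$. Restriction to a random point of $\Pi$ applies two independent isolating maps in turn. So the expected fraction of atoms that are not isolated at a random point is at most $2\delta$.

*Transport.* Let $v,v'$ lie on a line $F$, and let $u$ be a word at $v$. If $\mu_F$ is defined and has exactly one atom $y$ with $y_v=u$, the *transport* of $u$ to $v'$ along $F$ is $y_{v'}$. Otherwise it is undefined. The following is immediate.

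> $(\ast)$ If $F$ lies in a good plane $\Pi$ and an atom $y$ of $\mu_\Pi$ is isolated at $v$, then $y_v$ transports to $y_{v'}$ along $F$.

*A random assignment.* Choose a uniform point $v_0$ and, if $\mu_{v_0}$ is defined, a uniform atom $u_0$ of it. For any point $v$, transport $u_0$ along the path that changes coordinates $1,\dots,r$ in order from those of $v_0$ to those of $v$.

Independently, for each axis and each residue modulo $b$, choose a uniform seed with that residue. This lifts $[b]^r$ into $[m]^r$. Let $X(a)$ be the symbol of the word transported to the lift of $a$, or an arbitrary symbol if that word is undefined.

Fix a family of constraints, with direction $i$, and choose a uniform constraint in it. The lifts $v,v'$ of its two ends are each uniform in $[m]^r$, and they differ at most in coordinate $i$. Let $p_0,\dots,p_r$ and $p'_0,\dots,p'_r$ be their paths from $v_0$.

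For $j\ne i$, let $\Pi_j$ be the plane through $p_j$ in directions $i$ and $j$. Let $\Pi_i$ be the plane through $p_i$ in direction $i$ and one fixed other direction. In every case $\Pi_j$ contains the four points $p_{j-1},p'_{j-1},p_j,p'_j$, and each of them is uniform in $[m]^r$.

Call an atom of $\mu_{\Pi_j}$ *clean* if it is isolated at all four points. Let $\epsilon_j$ be the fraction of atoms that are not clean, with $\epsilon_j=1$ if $\Pi_j$ is bad. Then
$$\mathbb E\,\epsilon_j\le\delta+4\cdot2\delta=9\delta.$$

Say that $u_0$ *survives* if, for each $j=1,\dots,r$, its transport to $p_{j-1}$ is the restriction of a clean atom $y_j$ of $\mu_{\Pi_j}$.

*Survival implies that the constraint holds.* We show by induction that the words transported to $p_j$ and $p'_j$ are both restrictions of $y_j$.

First, the word at $p'_{j-1}$ is a restriction of $y_j$. For $j=1$ this holds because $p'_0=p_0$. For $j>1$, the words at $p_{j-1}$ and $p'_{j-1}$ are restrictions of $y_{j-1}$. By $(\ast)$ in $\Pi_{j-1}$, the second is the transport of the first along the line in direction $i$. By $(\ast)$ in $\Pi_j$, this transport is the restriction of $y_j$ to $p'_{j-1}$.

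Applying $(\ast)$ to the two lines in direction $j$ completes the induction. At $j=r$, the words at $v$ and $v'$ are restrictions of one valid word. Their symbols therefore satisfy the constraint.

*Most atoms survive.* Fix all random choices except $u_0$, and suppose $\sum_j\epsilon_j\le1/2$. Clean atoms restrict to distinct atoms at each of the four points. Hence, for $p\in\{p_{j-1},p_j\}$,
$$(1-\epsilon_j)|\mu_{\Pi_j}|\le|\mu_p|\le|\mu_{\Pi_j}|.$$
It follows that $|\mu_{p_j}|\le|\mu_{v_0}|/\prod_{k\le j}(1-\epsilon_k)\le2|\mu_{v_0}|$. It also follows that at most $\epsilon_j|\mu_{p_{j-1}}|$ atoms at $p_{j-1}$ are not restrictions of clean atoms of $\mu_{\Pi_j}$.

Transport through clean atoms is injective. So at most $2\epsilon_j|\mu_{v_0}|$ choices of $u_0$ are lost at step $j$, and $u_0$ fails to survive with probability at most $2\sum_j\epsilon_j$. This bound is trivially true when $\sum_j\epsilon_j>1/2$.

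Taking expectations, $X$ violates at most an $18r\delta<\gamma$ fraction of the constraints on average. This contradicts Step 1 and proves part 2 of Theorem 3. ∎

## D Proofs of the corollaries

**Corollary 1.** Apply Lemma 1 with $\varphi_+=\varphi_-$ and the parameters in (1). A satisfiable formula gives error rate at most $\eta_0\le d^{c-1}$. For an unsatisfiable formula, part 2 applies to both labels, and hence to every classifier. ∎

**Corollary 2.** Apply Theorem 3 with the $C$ and $\varepsilon'=\varepsilon/4$ used for (1), and consider the system $\xi\in W$, $\lambda(\xi)=1$. For large $N$, the two weight bounds satisfy $N^{1+\varepsilon'}\le d^c$ and $N^{1+C-\varepsilon'}\ge d^{1-\varepsilon}$. Also $d^{c-\varepsilon}=o(N)$. ∎

**Corollary 3.** Use the system of Corollary 2 over $\mathbb Q$, with $c=1-2g-2\varepsilon/3$ and with $\varepsilon/3$ in place of $\varepsilon$. In polynomial time, compute an integer solution and a basis of the lattice of integer solutions of the homogeneous system. If there is no integer solution, the formula is unsatisfiable. Otherwise, use the computed solution as the target.

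In the satisfiable case the $0/1$ solution gives distance at most $d^{c/2}$. In the unsatisfiable case the distance is at least $d^{(1-\varepsilon/3)/2}$. The ratio is $d^{g+\varepsilon/6}$, and the excluded running time is $2^{d^{c-\varepsilon/3}}=2^{d^{1-2g-\varepsilon}}$. ∎
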